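\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=3.5cm,top=3cm,right=3cm,bottom=2.5cm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Ex}{\mathbb{E}}
\renewcommand{\P}{\mathcal{P}}

\begin{document}
\title{Approximate Equilibria in Atomic Splittable Polymatroid Congestion Games: A Short Proof by Rounding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider atomic splittable polymatroid congestion games with rational ranks and demands, in which the cost functions and their derivatives are $L$-Lipschitz continuous. For non-negative, non-decreasing and convex costs, Harks and Timmermans (2018) gave an explicit packet size for which every equilibrium of the integrally splittable game is an $\epsilon$-approximate equilibrium of the original game. We give a short, self-contained proof of their theorem: round a deviation at random without changing its mean, and take the expectation of a Taylor estimate.

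The proof also gives a stronger bound. If the packet size $k$ divides all ranks and demands, the error is at most $L(2m+\delta)k^2/8$, where $m$ is the number of resources and $\delta$ is the largest demand. This bound does not require convexity, and its order in $k$ is optimal. Under the assumptions of Harks and Timmermans, it reduces the dependence of their running time on $\epsilon$ from $\epsilon^{-3}$ to $\epsilon^{-3/2}$.
\end{abstract}

\section{Introduction}
Congestion games describe players who compete for resources that become more expensive with use. In an \emph{atomic splittable polymatroid congestion game}, each of $n$ players spreads a demand of at most $\delta$ over $m$ resources, subject to submodular capacity constraints. Equilibria of such games can be irrational, so one looks for approximate ones. A natural method is to cut the demands into packets of a common size $k$ and to solve the resulting finite game exactly.

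Harks and Timmermans~\cite[Theorem 3.4]{HT18} proved that this method works when the costs are non-negative, non-decreasing and convex, and both the costs and their derivatives are $L$-Lipschitz. They choose a packet size that divides the data of the game and satisfies
\begin{equation}\label{eq:old}
k\le \frac{\epsilon}{2m^2L\delta(\delta+1)},
\end{equation}
and they show that every equilibrium of the packet game is an $\epsilon$-approximate equilibrium of the splittable game. This paper gives a simpler proof of that theorem.

\subsection{Related Work}
The proof of Harks and Timmermans~\cite{HT18}, which is the only earlier proof we know, starts from the local optimality conditions of the packet equilibrium. It compares discrete with continuous marginal costs, and deduces that no exchange of load between two resources gains much. To pass from such exchanges to an arbitrary deviation, it uses convexity and a structural result from~\cite{HT17}: the difference of two points of a base polytope can be routed as a transshipment in a bipartite graph of exchange capacities.

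Packet equilibria for convex costs were studied by Tran-Thanh et al.~\cite{Tran} in singleton games. Harks, Klimm and Peis~\cite{HKP} gave a pseudo-polynomial algorithm for polymatroids. For affine costs with positive slopes, packet games lead to exact splittable equilibria in polynomial time. This was shown by Harks and Timmermans~\cite{HT22} for singleton games, and recently by Harks~\cite{Harks26} for integral polymatroids. The latter work uses a multiple-exchange theorem to bound the distance between equilibria for different packet sizes, again for affine costs.

Deligkas, Fearnley and Spirakis~\cite{DFS} approximate equilibria and best responses of Lipschitz games by grid points, in the tradition of the sampling argument of Lipton, Markakis and Mehta~\cite{LMM}. We share with this line of work the idea of replacing a strategy by a random grid point with the same mean.

The rounding tool that we use is classical. The intersection of an integral base polytope with an integral box is integral, a fact that goes back to Edmonds~\cite{Edmonds} (see also~\cite{Fujishige}). Soma and Yoshida~\cite{SY} use the intersection of a polymatroid with a unit cell for rounding in submodular maximization. We include a full proof, using the minimal tight set argument that underlies pipage rounding~\cite{AS,CCPV}. Our contribution is the observation that this tool, applied to the deviation, gives the theorem directly.

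\subsection{Our Results}
Suppose that the costs and their derivatives are $L$-Lipschitz and that $k$ divides all ranks and demands. We prove that no player can gain more than $L(2m+\delta)k^2/8$ by deviating fractionally from a packet equilibrium (Theorem~\ref{thm:main}). This contains the theorem of~\cite{HT18}, including its explicit packet size.

The argument has two steps. First, every fractional deviation is an average of packet strategies from its own grid cell, and by the definition of an equilibrium none of these is profitable. Second, their average cost exceeds the cost of the deviation by at most a variance term, because the first-order terms cancel. Thus we need no local optimality conditions, discrete marginal costs, transshipments or convexity of the costs. The only polyhedral fact that we use without proof is that a polytope is the convex hull of its vertices.

For non-negative, non-decreasing and convex costs, Corollary~\ref{cor:time} combines the theorem with the algorithm of~\cite{HKP}, as is done in~\cite{HT18}. The packets can now have size of order $\sqrt{\epsilon}$ instead of $\epsilon$. Section~\ref{sec:tight} shows that the error can be of order $k^2$ even for linear costs.

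\section{Preliminaries}

\paragraph{Polymatroids.}
Let $E$ be a set of $m$ resources. For $y\in\R^E$ and $U\subseteq E$, write $y(U):=\sum_{e\in U}y_e$, and let $\chi_e$ be the unit vector of $e\in E$. A \emph{rank function} is a monotone map $\rho:2^E\to\Q_{\ge0}$ with $\rho(\emptyset)=0$ that is submodular:
\[
\rho(U)+\rho(V)\ge\rho(U\cup V)+\rho(U\cap V)\qquad\text{for all }U,V\subseteq E.
\]

\paragraph{Atomic splittable games.}
In a game $\G$, every player $i\in N=\{1,\dots,n\}$ has a rank function $\rho_i$ and a rational demand $d_i$ with $0<d_i\le\rho_i(E)$. Put $\delta:=\max_i d_i$. Player $i$ chooses a point of the base polytope
\[
\P_i:=\bigl\{y\in\R^E_{\ge0}\;\big|\; y(U)\le\rho_i(U)\text{ for all }U\subseteq E,\ y(E)=d_i\bigr\}.
\]
We use $y$ and $z$ for strategies of a single player, and $x=(x_i)_{i\in N}$ for profiles. Replacing $x_i$ by $y$ gives the profile $(y,x_{-i})$. Player $i$ pays
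\[
\pi_i(x):=\sum_{e\in E}x_{i,e}\;c_{i,e}\Bigl(\sum_{j\in N}x_{j,e}\Bigr),
\]
where the cost functions $c_{i,e}:\R_{\ge0}\to\R$ are differentiable. For $L>0$, a function $g$ is \emph{$L$-Lipschitz} if $|g(t)-g(s)|\le L|t-s|$ for all $s,t\ge0$.

\begin{definition}[$\epsilon$-approximate equilibrium]
A profile $x$ of $\G$ is an $\epsilon$-approximate equilibrium if $\pi_i(x)\le\pi_i(y,x_{-i})+\epsilon$ for all $i\in N$ and $y\in\P_i$.
\end{definition}

\paragraph{Integral games.}
Following~\cite{Harks26}, we call a packet size $k>0$ \emph{compatible} if all ranks $\rho_i(U)$ and all demands $d_i$ lie in $k\Z$. Since the data are rational, there are arbitrarily small compatible packet sizes. For compatible $k$, the \emph{$k$-integral game} $\G_k$ restricts player $i$ to the finite set
\[
\P_i^k:=\P_i\cap(k\Z)^E.
\]
A profile $x$ of $\G_k$ is an \emph{equilibrium} if $\pi_i(x)\le\pi_i(z,x_{-i})$ for all $i\in N$ and $z\in\P_i^k$.

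Compatibility is not an extra assumption compared with~\cite{HT18}. The packet size chosen there divides the ranks by construction, and the definition of $\G_k$ there requires it to divide the demands.

\section{Rounding and Approximate Equilibria}
In Section~\ref{sec:round} we round a single strategy. In Section~\ref{sec:main} we estimate the cost of this rounding, which proves the theorem.

\subsection{Rounding to $k$-Integral Strategies}\label{sec:round}

\begin{lemma}\label{lem:round}
Let $k$ be compatible and let $y\in\P_i$. There is a random strategy $Z\in\P_i^k$ such that $\Ex[Z_e]=y_e$ and $\Ex[(Z_e-y_e)^2]\le k^2/4$ for all $e\in E$.
\end{lemma}

\begin{proof}
Put $a_e:=k\lfloor y_e/k\rfloor\ge0$. The polytope
\[
Q:=\{z\in\P_i\mid a_e\le z_e\le a_e+k\text{ for all }e\in E\}
\]
contains $y$, so $y$ is the mean of a random vertex $Z$ of $Q$. Each $Z_e$ lies in an interval of length $k$ and thus has variance at most $k^2/4$. It remains to show that every vertex $z$ of $Q$ lies in $(k\Z)^E$.

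Call a resource $e$ \emph{fractional} if $z_e\notin k\Z$. Call a set $U$ \emph{tight} if $z(U)=\rho_i(U)$ or $U=E$. The intersection of two tight sets $U,V$ is tight. This is clear if one of them is $E$, and otherwise it follows from feasibility of $z$ and
\[
z(U\cap V)=z(U)+z(V)-z(U\cup V)\ge\rho_i(U)+\rho_i(V)-\rho_i(U\cup V)\ge\rho_i(U\cap V).
\]

Suppose that some resource is fractional, and let $T$ be inclusion-minimal among the tight sets that contain a fractional resource. By compatibility $z(T)\in k\Z$, so $T$ contains two fractional resources $e\ne f$. A tight set $U$ that contains one of them contains both, since minimality forces $U\cap T=T$. Hence moving along $\chi_e-\chi_f$ leaves $z(U)$ unchanged for every tight $U$. All other rank constraints are slack, and so are the bounds on the fractional coordinates $z_e$ and $z_f$. Thus $z\pm\alpha(\chi_e-\chi_f)\in Q$ for small $\alpha>0$, which is impossible for a vertex.
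\end{proof}

\subsection{From $k$-Integral to Approximate Equilibria}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $\G$ be a game in which all $c_{i,e}$ and $c'_{i,e}$ are $L$-Lipschitz. Let $\epsilon>0$, and let $k$ be a compatible packet size with
\begin{equation}\label{eq:new}
\frac{L(2m+\delta)}{8}\,k^2\le\epsilon.
\end{equation}
Then every equilibrium of $\G_k$ is an $\epsilon$-approximate equilibrium of $\G$. In particular, this conclusion holds for every compatible $k$ that satisfies~\eqref{eq:old}.
\end{theorem}

\begin{proof}
Fix an equilibrium $x$ of $\G_k$, a player $i$ and a deviation $y\in\P_i$. Put $g_e(t):=c_{i,e}(t+\sum_{j\ne i}x_{j,e})$, so that $\pi_i(z,x_{-i})=\sum_e z_e\,g_e(z_e)$ for all $z\in\P_i$. For $s,t\ge0$ we have
\begin{align*}
t\,g_e(t)-s\,g_e(s)
&=(t-s)\,g_e(s)+(t-s)\bigl(g_e(t)-g_e(s)\bigr)+s\bigl(g_e(t)-g_e(s)\bigr)\\
&\le(t-s)\bigl(g_e(s)+s\,g_e'(s)\bigr)+L\Bigl(1+\frac s2\Bigr)(t-s)^2.
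\end{align*}
Here we used that $g_e$ is $L$-Lipschitz, and Taylor's estimate $g_e(t)-g_e(s)\le g_e'(s)(t-s)+\frac L2(t-s)^2$, which holds because $g_e'$ is $L$-Lipschitz.

Take $Z$ from Lemma~\ref{lem:round}. Every value of $Z$ is a strategy in $\G_k$, so $\pi_i(x)\le\Ex[\pi_i(Z,x_{-i})]$. Now apply the inequality above with $s=y_e$ and $t=Z_e$, take expectations, and sum over $e$. The terms that are linear in $Z_e-y_e$ vanish, and we obtain
\begin{align*}
\pi_i(x)-\pi_i(y,x_{-i})
&\le\Ex[\pi_i(Z,x_{-i})]-\pi_i(y,x_{-i})\\
&\le\sum_{e\in E}L\Bigl(1+\frac{y_e}{2}\Bigr)\frac{k^2}{4}
=\frac{L(2m+d_i)}{8}\,k^2\le\epsilon.
\end{align*}

For the last claim, note that $k\le\delta$ for compatible $k$, and that $2m+\delta\le2m(\delta+1)$. So the left-hand side of~\eqref{eq:new} is at most $mL\delta(\delta+1)k/4$, which is at most $\epsilon/(8m)$ under~\eqref{eq:old}.
\end{proof}

This completes the proof of the theorem of Harks and Timmermans. To turn it into an algorithm, we need an equilibrium of $\G_k$, and only here does convexity enter. We use the same result as~\cite{HT18}, due to Harks, Klimm and Peis~\cite[Algorithm 1 and Corollary 5.2]{HKP}: \emph{if $k$ is compatible and all costs are non-negative, non-decreasing and convex, then $\G_k$ has an equilibrium, and one can be computed in time $O(n^2m(\delta/k)^3)$.}\footnote{Running time is counted as in~\cite{HKP}. In~\cite{HT18}, the bound for this algorithm is quoted with a factor $n$ in place of $n^2$. We keep the factor stated in the arXiv version of~\cite{HKP}. Since both reductions call the same algorithm, the comparison between them depends only on $k$.}

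\begin{corollary}\label{cor:time}
Let all costs of $\G$ be non-negative, non-decreasing and convex, and let all $c_{i,e}$ and $c'_{i,e}$ be $L$-Lipschitz. Given $\epsilon>0$ and a compatible packet size $\gamma$ (for integral data, $\gamma=1$), an $\epsilon$-approximate equilibrium of $\G$ can be computed in time
\[
O\Biggl(n^2m\biggl(\frac{\delta}{\gamma}\biggl\lceil\gamma\sqrt{\frac{L(2m+\delta)}{8\epsilon}}\,\biggr\rceil\biggr)^{3}\Biggr).
\]
\end{corollary}

\begin{proof}
Let $q:=\bigl\lceil\gamma\sqrt{L(2m+\delta)/(8\epsilon)}\,\bigr\rceil$. The packet size $k_\epsilon:=\gamma/q$ is compatible and satisfies~\eqref{eq:new}. Compute an equilibrium of $\G_{k_\epsilon}$ with the algorithm of~\cite{HKP} and apply Theorem~\ref{thm:main}.
\end{proof}

Harks and Timmermans start from a common divisor $\gamma\le1$ and divide it by $\lceil 2m^2L\delta(\delta+1)/\epsilon\rceil$. The resulting packet size satisfies~\eqref{eq:old} and hence~\eqref{eq:new}. Since $q$ is the least positive integer for which $\gamma/q$ satisfies~\eqref{eq:new}, the same $\gamma$ never leads to more packets in Corollary~\ref{cor:time} than in~\cite{HT18}.

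\section{A Lower Bound for Linear Costs}\label{sec:tight}
We close by showing that the exponent of $k$ in Theorem~\ref{thm:main} cannot be improved, even for a fixed game. Let $m$ be even. Take a single player with demand $\delta$, ranks $\rho_1(U)=\delta$ for all $U\ne\emptyset$, and costs $c_{1,e}(t)=Lt$. For every integer $q\ge0$, the packet size $k=2\delta/(m(2q+1))$ is compatible. The uniform strategy $y$ has $y_e=\delta/m=(q+\frac12)k$, which lies halfway between two multiples of $k$. Every $z\in\P_1^k$ has $z(E)=y(E)$, and therefore
\[
\pi_1(z)-\pi_1(y)=L\sum_{e\in E}(z_e^2-y_e^2)=L\sum_{e\in E}(z_e-y_e)^2\ge\frac{Lmk^2}{4}.
\]
This applies in particular to every equilibrium of $\G_k$. So for these packet sizes, which tend to zero, the bound $L(2m+\delta)k^2/8$ is attained up to a factor of $1+\delta/(2m)$.

\end{document}
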